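\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,parskip,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\leb}{\operatorname{Leb}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Smooth Contextual Bandits without Epochs or Grids:\\A Short Proof of the Minimax Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hu, Kallus, and Mao on contextual bandits with $\beta$-H\"older rewards, $d$-dimensional contexts, and margin exponent $\alpha$: the minimax regret is $\tilde O(T^{(\beta+d-\alpha\beta)/(2\beta+d)}+1)$, and the exponent is optimal when $\alpha\beta\le d$. Our policy proposes a random arm and vetoes it if its local polynomial estimate is clearly worse than the best one. As long as no optimal proposal has been vetoed, each arm's data contain an i.i.d.\ sample that does not depend on the policy's decisions. The upper bound then follows from one scalar martingale inequality and a deterministic induction. It needs no epochs, grid, geometric screening, or uniform convergence. It also has a smaller logarithmic factor than the original and covers every $\beta>0$ and any number of arms at once. We prove the lower bound with full feedback, so that adaptivity plays no role in it.
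\end{abstract}

\section{Introduction}

A clinician choosing treatments and a website choosing advertisements face the same task. They see a context $X$, choose an arm $a$, and learn the reward $Y(a)$ of that arm alone. Their regret is the reward lost over $T$ rounds by not knowing the functions $\eta_a(x)=\E[Y(a)\mid X=x]$. How small it can be depends on how far an observation at one context can be extrapolated to others, and hence on the smoothness of these functions.

\paragraph*{Smooth-response bandit.}
\citet{HKM}, henceforth HKM, determined this dependence for differentiable rewards. For smoothness $\beta$, dimension $d$, and margin exponent $\alpha$, put
\[
\rho=\frac{\beta(1+\alpha)}{2\beta+d},\qquad\text{so that}\qquad 1-\rho=\frac{\beta+d-\alpha\beta}{2\beta+d}.
\]
Their main result (Theorems 2 and 3 there) bounds the minimax regret $\mathcal R_T$ from both sides:
\begin{equation}\label{eq:hkm}
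\mathcal R_T=O\big(T^{1-\rho}\log^{1+\frac d{2\beta}}T+\log^2T\big),
\qquad
\mathcal R_T=\Omega(T^{1-\rho})\quad\text{if }\alpha\beta\le d .
\end{equation}
The difficulty is that a good policy stops pulling an arm where it looks bad, which can spoil the regression for that arm nearby. HKM handle this by tracking the random region on which each arm is still sampled. They discretize it on a fine grid, freeze it during epochs, screen out the cells near which it is too thin, and prove uniform convergence on the remaining cells.

\paragraph*{Our contribution: a short proof.}
We prove \eqref{eq:hkm} without examining that region. In each round we draw a proposal $Z_t$ uniformly from the arms and pull it unless its estimate is clearly inferior. Three observations give the upper bound.
\begin{enumerate}
\item If no optimal proposal has been vetoed, the data of arm $a$ include every round in which $a$ was proposed and was optimal. These rounds do not depend on the policy's decisions, and further data can only increase a Gram matrix. So conditioning is a question about i.i.d.\ sums.
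\item If an ill-conditioned regression reports zero, no arm is overestimated by much. Accuracy in the other direction is needed only for optimal arms, which the first observation covers.
\item Both facts are needed only at the contexts that actually arrive. Each is independent of the past, so concentration at one fixed point suffices.
\end{enumerate}
Table~\ref{tab} compares the two proofs. The change of policy is part of the simplification: we prove \eqref{eq:hkm} on HKM's whole class of instances, but we do not reanalyze their algorithm.\footnote{When $\rho>1$ and $d>2\beta$, some change is needed to obtain the exact logarithms in \eqref{eq:hkm}, since the first epoch of HKM's algorithm randomizes for order $\log^{1+d/(2\beta)}T$ rounds. This does not affect their $\tilde O$ statement.}

\begin{table}[t]\centering\small
\begin{tabular}{lll}
\toprule
& HKM & This paper\\
\midrule
Adaptive data & epochs with conditionally i.i.d.\ samples & a fixed i.i.d.\ subsample\\
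Estimation error & uniform, through a grid & at the current context\\
Ill-conditioned fits & volume test using the context support & estimate set to zero\\
Lemmas for the upper bound & thirteen, and an auxiliary theorem & four\\
Factor on $T^{1-\rho}$ when $\rho<1$ & $\log^{1+d/(2\beta)}T$ & $\log^{\rho}T$\\
More than two arms & separate algorithm and analysis & same proof\\
Lower bound & adaptive chain rule, inferior sampling rate & product measures\\
\bottomrule
\end{tabular}
\caption{The two routes to \eqref{eq:hkm}.}\label{tab}
\end{table}

\subsection{Related Literature}

\paragraph*{Nonparametric regression.}
Local polynomial regression and its rates are classical \citep{Stone}. Our offline ingredients come from \citet{AT}: the estimator that returns zero when its Gram matrix has a small eigenvalue, the compactness argument of Lemma~\ref{lem:poly}, and the entrywise control of the Gram matrix. Our lower bound is the hypercube argument of their Theorem 3.5, applied round by round on a support chosen to make both decision regions regular. Lemma~\ref{lem:mart} is a simple form of the inequality of \citet{Freedman}. We prove all of these in the form we use.

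\paragraph*{Contextual bandits.}
\citet{RZ} and \citet{PR} treat $\beta\le1$ by binning the contexts. The closest work is HKM, to whom we owe two ideas: an arm should stay in play wherever it is optimal, and an arm that cannot be estimated at a point must then be suboptimal there (their Lemma 5). \citet{GMW} use HKM's policy as a subroutine to adapt to unknown smoothness. \citet{ZW} study fair and corruption-robust policies, and for smooth rewards they retain HKM's epoch framework and uniform estimation.

In linear models, bounding an adaptive Gram matrix from below through the pulls in an arm's optimal region is an established technique \citep{GZ,BB}. Those papers use forced samples and a region where the arm wins by a fixed gap. So does the linear algorithm of \citet{ZW}, which, like ours, randomizes in each round among arms within a shrinking tolerance. A local regression near the decision boundary has no region with a fixed gap to draw on. What we add is the coupling with independent proposals and the induction along the realized contexts, which together remove the need for a gap or for uniform estimates.

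\subsection{Notation}
For a multi-index $r\in\mathbb Z_+^d$, the symbols $|r|$, $r!$, $x^r$, and $D^r$ have their usual meanings. We set $b=\lceil\beta\rceil-1$ and $M=\#\{r:|r|\le b\}$. The norm $\|\cdot\|$ is Euclidean, $\ball(x,h)$ is a closed ball, $\leb$ is volume, and $v_d=\leb(\ball(0,1))$. We write $G\succeq G'$ when $G-G'$ is positive semidefinite. The notation $\tilde O$ hides powers of $\log T$.

\subsection{Organization}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} the policy. Section~\ref{sec:theory} proves both bounds, and Section~\ref{sec:concl} concludes. Two standard lemmas are proved in Appendix~\ref{app}.

\section{The Smooth Contextual Bandit Problem}\label{sec:problem}

\subsection{Stochastic Contextual Bandits}
There are $K\ge2$ arms and a known horizon $T\ge2$. We number the rounds $t=0,\dots,T-1$, so that round $t$ has $t$ predecessors. The tuples $(X_t,(Y_t(a))_a)$ are i.i.d.\ copies of $(X,(Y(a))_a)$, where $X$ has compact support $\X\subseteq[0,1]^d$ and $Y(a)\in[0,1]$. A policy $\pi$ chooses $A_t$ from $X_t$, its earlier observations, and independent randomness, and then observes $Y_t(A_t)$. The gaps, optimal regions, and regret are
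\[
\Delta_a(x)=\max_{a'}\eta_{a'}(x)-\eta_a(x),\qquad
\Q_a=\{x\in\X:\Delta_a(x)=0\},\qquad
R_T(\pi)=\sum_{t<T}\E\,\Delta_{A_t}(X_t).
\]

\subsection{Assumptions}
All parameters below are positive, except that $\alpha$ may be zero.

\begin{assumption}[Smooth Rewards]\label{as:smooth}
Each $\eta_a:\X\to[0,1]$ has continuous derivatives up to order $b$, and
\[
\Big|\eta_a(x')-\sum_{|r|\le b}\frac{D^r\eta_a(x)}{r!}(x'-x)^r\Big|\le L\|x'-x\|^\beta\qquad\text{for all }x,x'\in\X.
\]
\end{assumption}

\begin{assumption}[Regular Optimal Regions]\label{as:reg}
For every arm $a$, every $x\in\Q_a$, and $0<h\le r_0$, we have $\leb(\Q_a\cap\ball(x,h))\ge c_0v_dh^d$.
\end{assumption}

\begin{assumption}[Bounded Density]\label{as:dens}
The context has a density $\mu$ with $\mu_{\min}\le\mu\le\mu_{\max}$ on $\X$.
\end{assumption}

\begin{assumption}[Margin Condition]\label{as:margin}
For all $z>0$, $\ \pr(0<\Delta_a(X)\le z\text{ for some }a)\le\gamma z^\alpha$.
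\end{assumption}

With two arms $\pm1$, Assumption~\ref{as:margin} reads $\pr(0<|\eta_{+1}(X)-\eta_{-1}(X)|\le z)\le\gamma z^\alpha$, as in HKM.

\subsection{Minimax Regret}
For $\beta\ge1$, HKM's class $\mathcal P$ consists of the two-armed instances that satisfy Assumptions~\ref{as:smooth}--\ref{as:margin} and in which, moreover, each $\eta_a$ is $L_1$-Lipschitz and each $\Q_a$ is nonempty. The minimax regret is $\mathcal R_T=\inf_\pi\sup_{\mathcal P}R_T(\pi)$. Our upper bound uses neither $\beta\ge1$ nor the two extra conditions. The instances in our lower bound satisfy them.

\section{\textsc{VetoBandit}: A Policy without Epochs or Grids}\label{sec:alg}

\subsection{The Local Polynomial Regression Estimator}
Let $U(u)=(u^r)_{|r|\le b}\,\ind(\|u\|\le1)\in[-1,1]^M$, and let $e_0$ be the coordinate vector of $r=0$. The threshold for a well-conditioned fit comes from the following fact, proved in Appendix~\ref{app}.

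\begin{lemma}\label{lem:poly}
There is $\lambda\in(0,1]$, depending only on $\beta,d,c_0,\mu_{\min},\mu_{\max}$, such that every measurable $S\subseteq\ball(0,1)$ with $\leb(S)\ge c_0v_d$ satisfies
\[
\mu_{\min}\int_SU(u)U(u)^\top du\ \succeq\ 2\lambda\,\mu_{\max}v_d\,I .
\]
\end{lemma}

Put $\ell=\log(4KM^2T^2)$. For $t\ge1$, define a bandwidth, a local sample size, and a tolerance by
\[
h_t=\Big(\frac{K\ell}{\mu_{\max}v_d\,t}\Big)^{\frac1{2\beta+d}},\qquad
n_t=\frac{t\,\mu_{\max}v_dh_t^d}{K}=\ell h_t^{-2\beta},\qquad
\epsilon_t=\max\Big\{\frac{M(L+4)}\lambda,\ r_0^{-\beta}\Big\}\,h_t^\beta,
\]
and let $\epsilon_0=\infty$. The constant in $\epsilon_t$ ensures that
\begin{equation}\label{eq:small}
\epsilon_t<1\quad\Longrightarrow\quad h_t\le r_0,\qquad Lh_t^\beta\le1,\qquad 2Mh_t^\beta\le\lambda\le1 .
\end{equation}

Let $Z_0,Z_1,\dots$ be i.i.d.\ uniform arms, independent of the contexts and rewards. In round $t$ we estimate $\eta_a$ from the rounds in which $a$ was both proposed and pulled,
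\[
\mathcal S_{a,t}=\{s<t:Z_s=A_s=a\}.
\]
For a query point $x$, abbreviate $U_s=U((X_s-x)/h_t)$ and set
\begin{equation}\label{eq:est}
G_{a,t}(x)=\sum_{s\in\mathcal S_{a,t}}U_sU_s^\top,\qquad
\hat\eta_{a,t}(x)=
\begin{cases}
e_0^\top G_{a,t}(x)^{-1}\sum_{s\in\mathcal S_{a,t}}U_sY_s(a)&\text{if }G_{a,t}(x)\succeq\lambda n_tI,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{Our Algorithm}
Algorithm~\ref{alg} is the entire policy, which we call $\hat\pi$. It does not use $\alpha$, $\gamma$, or the support $\X$.

\begin{algorithm}[H]
\caption{\textsc{VetoBandit}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Observe $X_t$ and draw the proposal $Z_t$.
\STATE If $\epsilon_t\ge1$ or $\hat\eta_{Z_t,t}(X_t)\ge\max_a\hat\eta_{a,t}(X_t)-2\epsilon_t$, pull $A_t=Z_t$.
\STATE Otherwise veto $Z_t$ and pull the first arm that maximizes $\hat\eta_{a,t}(X_t)$.
\ENDFOR
\end{algorithmic}
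\end{algorithm}

\section{Theoretical Guarantees: Upper and Lower Bounds}\label{sec:theory}

\subsection{Regret Upper Bound}
Throughout this subsection, Assumptions~\ref{as:smooth}--\ref{as:margin} hold. We use two sums that the policy cannot compute:
\[
G^\circ_{a,t}(x)=\sum_{s<t}\ind(Z_s=a,\,X_s\in\Q_a)\,U_sU_s^\top,
\qquad
V_{a,t}(x)=\sum_{s\in\mathcal S_{a,t}}U_s\big(Y_s(a)-U_s^\top\theta\big),
\]
where $\theta=(h_t^{|r|}D^r\eta_a(x)/r!)_{|r|\le b}$ lists the rescaled Taylor coefficients of $\eta_a$ at $x$. The first sum has i.i.d.\ terms. The second measures the estimation error: since $e_0^\top\theta=\eta_a(x)$,
\begin{equation}\label{eq:err}
G_{a,t}(x)\succeq\lambda n_tI\quad\Longrightarrow\quad
|\hat\eta_{a,t}(x)-\eta_a(x)|=\big|e_0^\top G_{a,t}(x)^{-1}V_{a,t}(x)\big|\le\frac{\|V_{a,t}(x)\|}{\lambda n_t}.
\end{equation}
Let $\mathcal E$ be the event that, for every arm $a$ and every $t<T$ with $\epsilon_t<1$, the following hold at $x=X_t$:
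\begin{align}
&G^\circ_{a,t}(x)\succeq\lambda n_tI\quad\text{if }x\in\Q_a,\label{eq:G}\\
&\|V_{a,t}(x)\|\le\lambda n_t\epsilon_t.\label{eq:V}
\end{align}

\subsubsection{Characterization of the decisions}

\begin{lemma}\label{lem:induct}
On $\mathcal E$, for every $t<T$: (i) if $X_t\in\Q_{Z_t}$, then $A_t=Z_t$; and (ii) $\Delta_{A_t}(X_t)\le4\epsilon_t$.
\end{lemma}

\begin{proof}
We use induction on $t$. Both claims are immediate if $\epsilon_t\ge1$, which includes $t=0$. Suppose $\epsilon_t<1$, and write $\eta_a$ and $\hat\eta_a$ for $\eta_a(X_t)$ and $\hat\eta_{a,t}(X_t)$.

By \eqref{eq:err} and \eqref{eq:V}, an arm that passes the test in \eqref{eq:est} has $|\hat\eta_a-\eta_a|\le\epsilon_t$. An arm that fails has $\hat\eta_a=0\le\eta_a$. Hence
\[
\hat\eta_a\le\eta_a+\epsilon_t\qquad\text{for every arm }a.
\]
Let $a^*$ be any arm that is optimal at $X_t$. By (i) for the earlier rounds, each $s<t$ with $Z_s=a^*$ and $X_s\in\Q_{a^*}$ belongs to $\mathcal S_{a^*,t}$. Thus $G_{a^*,t}(X_t)\succeq G^\circ_{a^*,t}(X_t)\succeq\lambda n_tI$ by \eqref{eq:G}. So $a^*$ passes the test, and
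\[
\hat\eta_{a^*}\ge\eta_{a^*}-\epsilon_t\ge\max_a\hat\eta_a-2\epsilon_t .
\]
Therefore $a^*$ is not vetoed if it is proposed, which is (i). The pulled arm always has an estimate within $2\epsilon_t$ of the largest, so $\eta_{A_t}\ge\hat\eta_{A_t}-\epsilon_t\ge\hat\eta_{a^*}-3\epsilon_t\ge\eta_{a^*}-4\epsilon_t$, which is (ii).
\end{proof}

\subsubsection{Bounding the failure probability}
One inequality, proved in Appendix~\ref{app}, controls both sums.

\begin{lemma}\label{lem:mart}
Let $(\F_s)$ be a filtration. For $0\le s<t$, let $W_s\in[-1,1]$ be $\F_{s+1}$-measurable with $\pr(W_s\ne0\mid\F_s)\le n/t$, where $n$ is a constant. Then for $0<z\le1$,
\[
\pr\Big(\Big|\sum_{s<t}\big(W_s-\E[W_s\mid\F_s]\big)\Big|>2zn\Big)\le2e^{-z^2n}.
\]
\end{lemma}

\begin{lemma}\label{lem:prob}
$\pr(\mathcal E^c)\le1/T$.
\end{lemma}

\begin{proof}
Fix an arm $a$, a round $t$ with $\epsilon_t<1$, and a nonrandom $x\in\X$. Write $h,n,G^\circ,V$ for $h_t,n_t,G^\circ_{a,t}(x),V_{a,t}(x)$. Let $\F_s$ be generated by the contexts, proposals, and rewards of the rounds before $s$. Round $s$ contributes to $G^\circ$ or $V$ only if
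\begin{equation}\label{eq:near}
Z_s=a\quad\text{and}\quad X_s\in\ball(x,h).
\end{equation}
Given $\F_s$, this has probability at most $\mu_{\max}v_dh^d/K=n/t$. We apply Lemma~\ref{lem:mart} with $z=h^\beta\le1$, for which $z^2n=\ell$.

\emph{The Gram matrix.} Suppose $x\in\Q_a$. Since $h\le r_0$, the set $S=\{u\in\ball(0,1):x+hu\in\Q_a\}$ has volume at least $c_0v_d$ by Assumption~\ref{as:reg}. A change of variables and Lemma~\ref{lem:poly} give
\[
\E G^\circ\succeq\frac{th^d}{K}\,\mu_{\min}\int_SU(u)U(u)^\top du\succeq2\lambda nI .
\]
The $s$th term of $G^\circ$ is independent of $\F_s$ and has entries in $[-1,1]$. So, except with probability $2M^2e^{-\ell}$, every entry of $G^\circ-\E G^\circ$ is at most $2h^\beta n$ in absolute value. The operator norm of this matrix is then at most $2Mh^\beta n\le\lambda n$ by \eqref{eq:small}, and \eqref{eq:G} follows.

\emph{The residuals.} Now let $x\in\X$ be arbitrary. The $r$th coordinate of $V$ is the sum over $s<t$ of
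\[
W_s=\ind(Z_s=A_s=a)\,(U_s)_r\,\Big[\big(Y_s(a)-\eta_a(X_s)\big)+\big(\eta_a(X_s)-U_s^\top\theta\big)\Big].
\]
Under \eqref{eq:near}, the second difference is a Taylor remainder of size at most $Lh^\beta\le1$, so $|W_s|\le2$. Given $(\F_s,X_s,Z_s)$, which determine $A_s$, the first difference has mean zero. Hence $|\E[W_s\mid\F_s]|\le Lh^\beta n/t$. Apply Lemma~\ref{lem:mart} to $W_s/2$. Except with probability $2Me^{-\ell}$, every coordinate of $V$ is at most $(L+4)h^\beta n$ in absolute value. Then $\|V\|\le M(L+4)h^\beta n\le\lambda n\epsilon_t$, which is \eqref{eq:V}.

For each fixed $x$, therefore, \eqref{eq:G} or \eqref{eq:V} fails with probability at most $4M^2e^{-\ell}=1/(KT^2)$. The functions $G^\circ_{a,t}(\cdot)$ and $V_{a,t}(\cdot)$ are determined by $\F_t$, and $X_t$ is independent of $\F_t$. By Fubini's theorem the same bound holds at $x=X_t$. Summing over $a$ and $t$ completes the proof.
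\end{proof}

Note that Lemma~\ref{lem:prob} never conditions on the success of earlier rounds. The feedback from decisions to the conditioning of later fits is handled entirely by Lemma~\ref{lem:induct}.

\subsubsection{The regret bound}

\begin{theorem}[Regret Upper Bound]\label{thm:ub}
Let $\beta>0$, suppose Assumptions~\ref{as:smooth}--\ref{as:margin} hold, and put $m=K\log(KT)$. Then for all $T\ge2$,
\[
R_T(\hat\pi)\le C\cdot
\begin{cases}
m^\rho\,T^{1-\rho}&\text{if }\rho<1,\\
m\log T&\text{if }\rho=1,\\
m&\text{if }\rho>1,
\end{cases}
\]
where $C$ depends only on $\beta,L,d,c_0,r_0,\mu_{\min},\mu_{\max},\alpha,\gamma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prob}, $\mathcal E^c$ contributes at most $1$ to the regret. On $\mathcal E$, Lemma~\ref{lem:induct} shows that round $t$ costs at most $4\epsilon_t$, and costs nothing unless $0<\Delta_a(X_t)\le4\epsilon_t$ for some $a$. No round costs more than $1$. Assumption~\ref{as:margin} thus gives
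\begin{equation}\label{eq:sum}
R_T(\hat\pi)\le2+\sum_{t=1}^{T-1}\min\big\{1,\gamma(4\epsilon_t)^{1+\alpha}\big\}
\le2+C'\int_0^T\min\{1,(m/t)^\rho\}\,dt,
\end{equation}
because $\epsilon_t$ is at most a constant times $(m/t)^{\beta/(2\beta+d)}$. In the three cases, the integral is at most $m^\rho T^{1-\rho}/(1-\rho)$, $\ 1+m\log T$, and $m\rho/(\rho-1)$, respectively.
\end{proof}

Taking $K=2$ and noting that $C$ does not depend on the instance, we obtain the first half of \eqref{eq:hkm}.

\begin{corollary}
For any parameters of $\mathcal P$, the minimax regret is $O(T^{1-\rho}\log^\rho T)$ if $\rho<1$ and $O(\log^2T)$ if $\rho\ge1$. In particular, $\mathcal R_T=O(T^{1-\rho}\log^{1+d/(2\beta)}T+\log^2T)$.
\end{corollary}

For more than two arms, HKM impose the two-armed margin condition on every pair. This implies Assumption~\ref{as:margin} with $K^2\gamma$ in place of $\gamma$, which multiplies the sum in \eqref{eq:sum} by at most $K^2$. So we also recover their multi-armed bound, $\tilde O(K^3(T^{1-\rho}+1))$.

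\subsection{Regret Lower Bound}
As in HKM's Theorem 3, the parameters $\alpha,\beta,d,L,L_1$ are given and the construction supplies the others.

\begin{theorem}[Regret Lower Bound]\label{thm:lb}
Let $\beta\ge1$, $0\le\alpha\beta\le d$, and $L,L_1>0$. There are positive $c_0,r_0,\mu_{\min},\mu_{\max},\gamma$, and $c'$, none depending on $T$, such that $\mathcal R_T\ge c'\,T^{1-\rho}$ for all $T$.
\end{theorem}

\begin{proof}
\textbf{The instances.}
Let $B_\pm$ be the closed balls of radius $\frac18$ centered at $(\frac12\pm\frac14,\frac12,\dots,\frac12)$. Fix a $C^\infty$ function $\phi:\mathbb R^d\to[-1,1]$ with compact support in $(0,1)^d$ and $\phi=\pm1$ on $B_\pm$. Put
\[
q=\lceil T^{1/(2\beta+d)}\rceil,\qquad\delta=cq^{-\beta},
\]
with a constant $c\in(0,\frac18]$ chosen below. Divide $[0,1]^d$ into the cells $(j+[0,1]^d)/q$ for $j\in\{0,\dots,q-1\}^d$. Let $X$ be uniform on the union $\X$ of the balls $(j+B_\pm)/q$, two in each cell. Choose a set $J$ of $\lceil q^{d-\alpha\beta}\rceil\le q^d$ cells. Since $\alpha\beta\le d$, their total probability $p=|J|q^{-d}$ lies in $[q^{-\alpha\beta},2q^{-\alpha\beta}]$. For $\sigma\in\{\pm1\}^J$, let $Y(-1)\equiv\frac12$, and given $X=x$ let $Y(+1)$ be Bernoulli with mean
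\[
\eta_{+1}(x)=\tfrac12+\delta f_\sigma(qx),\qquad f_\sigma(y)=\sum_{j\in J}\sigma_j\phi(y-j).
\]
In a cell of $J$, each arm wins by $\delta$ on one of the two balls. In the other cells the arms tie.

\textbf{Membership in $\mathcal P$.}
The density on $\X$ is the constant $8^d/(2v_d)$. Every nonzero gap equals $\delta$, and $p\le2c^{-\alpha}\delta^\alpha$, so Assumption~\ref{as:margin} holds with $\gamma=2c^{-\alpha}$.

The terms of $f_\sigma$ have disjoint supports, so its derivatives of order at most $b+1$ are bounded independently of $q$ and $\sigma$. Its degree-$b$ Taylor remainder at distance $z$ is therefore at most $Cz^{b+1}$ for $z\le1$ and $Cz^b$ for $z>1$, with $C$ depending only on $\phi,\beta,d$. In both cases it is at most $Cz^\beta$. After rescaling, and enlarging $C$ if needed, $\eta_{+1}$ has H\"older constant $C\delta q^\beta=cC$ and Lipschitz constant $C\delta q\le cC$. Take $c$ small enough that $cC\le\min\{L,L_1\}$.

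Each $\Q_a$ is a union of our balls, with at least one in every cell, so it is nonempty. We check Assumption~\ref{as:reg} with $r_0=1$ and $c_0=(16\sqrt d)^{-d}$. Let $x\in\Q_a$ and $0<h\le1$.
\begin{itemize}
\item If $h\le2\sqrt d/q$, shrink the ball containing $x$ toward $x$ by the factor $hq/(2\sqrt d)$. The image lies in $\Q_a\cap\ball(x,h)$ and has volume $c_0v_dh^d$.
\item If $h>2\sqrt d/q$, shrink $[0,1]^d$ toward $x$ by the factor $h/(2\sqrt d)$. The image lies in $\ball(x,h/2)$. The cells that meet it have diameter below $h/2$, so they lie in $\ball(x,h)$. Their total volume is at least $(h/(2\sqrt d))^d$, and $\Q_a$ fills at least a fraction $v_d8^{-d}$ of each. This again gives $c_0v_dh^d$.
\end{itemize}

\textbf{The regret.}
Fix a policy and a round $t$. Everything the policy has observed can be reconstructed from its own randomness and the i.i.d.\ sample $H_t=(X_s,Y_s(+1))_{s<t}$. So $A_t$ is a function, not depending on $\sigma$, of these and of the independent context $X_t$. If $\sigma$ and $\sigma'$ differ only in cell $j$, the Kullback--Leibler divergence between the two laws of $H_t$ is
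\[
tq^{-d}\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\le16\,Tq^{-d}\delta^2\le16c^2\le\tfrac14 .
\]
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $\frac12$. At each $x\in\X$ in cell $j$, the two instances have opposite optimal arms. Given $X_t=x$, their two probabilities of a wrong pull therefore sum to at least $\frac12$. Pairing each $\sigma$ with its flip at $j$ shows that this probability averages at least $\frac14$ over $\sigma$. Integrating over the cells of $J$ and summing over $t$, the average regret over $\sigma$ is at least
\[
\frac{Tp\delta}{4}\ge\frac c4\,Tq^{-\beta(1+\alpha)}\ge\frac c4\,2^{-\beta(1+\alpha)}\,T^{1-\rho}.
\]
Some $\sigma$ has regret at least this average.
\end{proof}

\section{Conclusions}\label{sec:concl}
The minimax rate for smooth contextual bandits can be proved without describing where a policy samples. It is enough that the policy never vetoes an optimal proposal, since its data then contain an offline sample that already conditions the regression. When $\alpha\beta\le d$, our two bounds differ by a factor of $\log^\rho T$, with $\rho<1$. When $\alpha\beta>d$ we prove only the upper bound, as do HKM.

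\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
If no such $\lambda$ exists, there are unit vectors $w_k$ and sets $S_k\subseteq\ball(0,1)$ of volume at least $c_0v_d$ with $\int_{S_k}(w_k^\top U)^2\to0$. Pass to a subsequence along which $w_k$ tends to a unit vector $w$. Since $U$ is bounded, $\int_{S_k}(w^\top U)^2\to0$ as well. On the unit ball, $w^\top U$ is a nonzero polynomial, so its zero set has volume zero. Hence for some $\kappa>0$ the set $\{u\in\ball(0,1):|w^\top U(u)|<\kappa\}$ has volume at most $c_0v_d/2$. Then $\int_{S_k}(w^\top U)^2\ge\kappa^2c_0v_d/2$ for every $k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Write $\bar W_s=\E[W_s\mid\F_s]$. Since $e^y\le1+y+y^2$ for $|y|\le1$ and $\E[W_s^2\mid\F_s]\le n/t$,
\[
\E[e^{zW_s}\mid\F_s]\le1+z\bar W_s+z^2n/t\le\exp\big(z\bar W_s+z^2n/t\big).
\]
Conditioning successively gives $\E\exp\big(z\sum_{s<t}(W_s-\bar W_s)\big)\le e^{z^2n}$. By Markov's inequality, the centered sum exceeds $2zn$ with probability at most $e^{-z^2n}$. The same argument applies to $-W_s$.
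\end{proof}

\end{document}
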